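# Weighted variance stabilisation of Poisson wavelet coefficients: normal tail bounds for pure noise at all intensities

Claude

*Autonomous unpublished manuscript*

## Abstract

Jansen (2006) generalised a theorem of Fisz: a wavelet coefficient of Poisson data, divided by a power of the total count in its support, is asymptotically normal as the intensities grow. We first give this theorem a finite-sample form, with relative errors in the tails and with weights allowed in the count. Our main result then removes the need for large intensities, as far as upper bounds on the tails of pure noise are concerned. Suppose that a coefficient with filter $(\gamma_i)$ has mean zero, and let $s^2$ be at least its limiting variance in Jansen's theorem. That variance is known when the intensity is constant on the support. We divide the coefficient by the square root of the count with weights $(\gamma_i^2+2s^2)/3$. The ratio exceeds $x>0$ with probability at most $1+C/x^2$ times the standard normal tail, where $C$ is an absolute constant. This holds for every filter and at every intensity. It also holds conditionally on the total count, and there the order $x^{-2}$ is optimal. No other weighting rule of the form $s^2\Omega(\gamma_i/s)$ gives both a standard normal limit and a normal tail bound for all filters.

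**Keywords:** Wavelet, Poisson count data, Fisz transform, universal threshold, self-normalised sum

## 1 Introduction

A wavelet threshold has to remove a large number of coefficients that contain nothing but noise. Its value is therefore decided by the far tail of the noise distribution. For $n$ standard normal coefficients, the universal threshold $\sqrt{2\log n}$ of Donoho and Johnstone (1994) removes all of them, except on an event of probability at most $(\pi\log n)^{-1/2}$.

With Poisson counts, the variance of a coefficient depends on the unknown intensity. Building on Fisz (1955), Fryzlewicz and Nason (2004) divided each Haar coefficient by the square root of the count in its support. Jansen (2006) extended this to arbitrary wavelets, under the name *conditional variance stabilisation* (CVS). His Proposition 1, a generalised Fisz theorem, states that the ratio is asymptotically normal. It is the justification for using thresholds that were designed for normal noise.

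That theorem fixes the filter and the point at which the distribution is evaluated, and lets the intensities grow. In thresholding, the point of evaluation grows with $n$, while the counts at fine scales may remain small. The distinction matters. We show in Section 3.1 that the universal threshold can retain a power of $n$ pure noise CVS coefficients, even when all intensities tend to infinity.

Earlier work approaches this problem from several directions. A first direction develops other stabilising transforms for general filters (Fryzlewicz, 2008; Zhang, Fadili and Starck, 2008). Their justification is again asymptotic. Normal approximation of many coefficients at once is demanding: for sums of $\lambda$ bounded $d$-dimensional vectors, the optimal error over rectangles is of order $(\log d)^{3/2}/\sqrt\lambda$ (Chernozhukov, Chetverikov, Kato and Koike, 2026). This calls for counts much larger than $\log^3 d$.

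A second direction corrects the threshold for the Poisson tails (Kolaczyk, 1999; Reynaud-Bouret and Rivoirard, 2010).

A third direction replaces the coefficient by a signed root likelihood ratio, as Fryzlewicz (2018) does for the Haar basis. The inequality of Ming, Ramdas, Shen, Wang and Waudby-Smith (2026), applied conditionally on the count, bounds the null tail of such a statistic by $e^{-x^2/2}$ at every intensity, without knowledge of the variance. This bound exceeds the normal tail by a factor of order $x$. Summed over $n$ coefficients at the universal threshold, it does not tend to zero.

The present paper keeps Fisz's form, a linear filter divided by the square root of another linear filter, and changes only the weights in the denominator. For coefficients with mean zero, and given the limiting variance in Jansen's theorem, we obtain the normal tail itself as an upper bound, up to a factor $1+C/x^2$, at all intensities. The proof rests on an inequality for arbitrary independent, centred variables with finite variances. To our knowledge this inequality is new. It extends the bound of Pinelis (2012) for sums of random signs to asymmetric variables, and improves the order of its error term.

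The paper is organised as follows. Section 2 contains the finite-sample Fisz theorem, the main result (Proposition 2) and its consequences for thresholding. Section 3 shows that equal weights do not suffice, and that the proposed weighting rule is unique. Section 4 concludes. The proofs are collected in an appendix.

## 2 Weighted conditional variance stabilisation

### 2.1 Definitions and a finite-sample Fisz theorem

We consider one coefficient $W=\sum_{i=1}^r\gamma_iX_i$, where the $X_i$ are independent Poisson counts with intensities $\lambda_i\ge0$. The total count $N=\sum_iX_i$ has intensity $\lambda=\sum_i\lambda_i>0$. The *relative intensities* are $\rho_i=\lambda_i/\lambda$, and we write
$$\langle a\rangle=\sum_{i=1}^r a_i\rho_i .$$
Products and powers inside these brackets are taken coordinatewise. In particular, $EW=\lambda\langle\gamma\rangle$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

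For weights $w_i>0$ and an exponent $p>0$, define
$$Z=\frac{\sum_i\gamma_iX_i}{\left(\sum_iw_iX_i\right)^p},$$
with $Z=0$ if $N=0$. Jansen's theorem concerns $w_i=1$, and CVS is the case $w_i=1$, $p=1/2$. Put
$$f_i=\gamma_i-p\,\frac{\langle\gamma\rangle}{\langle w\rangle}\,w_i,\qquad 
\mu_Z=\frac{\lambda\langle\gamma\rangle}{(\lambda\langle w\rangle)^p},\qquad 
\sigma_Z^2=\frac{\lambda\langle f^2\rangle}{(\lambda\langle w\rangle)^{2p}} .$$
When $\langle f^2\rangle>0$, let $\tilde f=f/\langle f^2\rangle^{1/2}$, $\tilde w=w/\langle w\rangle$ and
$$\beta=\frac16\langle\tilde f^3\rangle-p\,\langle\tilde f\tilde w\rangle+\frac p2\,\langle\tilde f\rangle\langle\tilde f\tilde w\rangle^2. \tag{1}$$

**Proposition 1** *Suppose that $\lambda\ge1$, that $\langle f^2\rangle>0$, and that $|\tilde f_i|\le A$ and $\tilde w_i\le A$ for all $i$. Let $T=(Z-\mu_Z)/\sigma_Z$. Then, for $0\le x\le\lambda^{1/4}$,*
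$$P(\pm T\ge x)=\bar\Phi(x)\,\exp\!\left(\pm\frac{\beta x^3}{\sqrt\lambda}\right)\left\{1+O\!\left(\frac{1+x}{\sqrt\lambda}+\frac{x^4}{\lambda}\right)\right\}. \tag{2}$$
*Moreover, $\sup_x|P(T\le x)-\Phi(x)|=O(\lambda^{-1/2})$. The implied constants depend only on $A$ and $p$.*

This contains the Poisson case of Jansen's theorem, which is the case that he applies. There $w_i=1$, the non-zero entries $\gamma_i$ are fixed, $\lambda\to\infty$ and $\langle\gamma\rangle\to0$. Hence $f_i\to\gamma_i$, the number $A$ stays bounded, and $\sigma_Z^2$ is asymptotically equal to his variance.

In Proposition 1 the filter and its length may vary, and all individual intensities may be small. The condition $\langle\gamma\rangle\to0$ is not needed either. For equal weights, dropping it changes $\langle\gamma^2\rangle$ in the variance into $\langle f^2\rangle=\langle\gamma^2\rangle-p(2-p)\langle\gamma\rangle^2$.

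Expansions of the type (2) go back to Cramér (1938). For self-normalised sums, see Jing, Shao and Wang (2003). The effect of a general denominator on the cubic term appears in Gao, Shao and Shi (2022).

### 2.2 Normal tails at all intensities

From here on $p=1/2$, and we consider a coefficient that carries no signal, so that $\langle\gamma\rangle=0$. The limiting variance in Jansen's theorem is then $\langle\gamma^2\rangle$. For a number $s>0$, define the *weighted normalisation factor* and the corresponding normalised coefficient by
$$N^*=\sum_{i=1}^r\frac{\gamma_i^2+2s^2}{3}\,X_i,\qquad Z^*=\frac{W}{\sqrt{N^*}}, \tag{3}$$
with $Z^*=0$ if $N=0$. Thus $N^*$ takes one third of the unbiased variance estimator $\sum_i\gamma_i^2X_i$ and two thirds of the CVS estimator $s^2N$.

If the intensity is constant on the support, then $\langle\gamma^2\rangle=r^{-1}\sum_i\gamma_i^2$ is known. For a Haar filter with entries $\pm1$ and $s=1$, we recover the Haar-Fisz coefficient.

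The following is our main result.

**Proposition 2** *Suppose that $\langle\gamma\rangle=0$.*

1. *There is an absolute constant $C$ such that, whenever $s^2\ge\langle\gamma^2\rangle$,*
$$P(\pm Z^*\ge x\mid N=k)\le\left(1+\frac{C}{x^2}\right)\bar\Phi(x)\qquad\text{for all }x>0,\ k\ge0. \tag{4}$$
*Hence the same bound holds for $P(\pm Z^*\ge x)$, for every $\lambda>0$.*

2. *If $s^2=\langle\gamma^2\rangle$ and $|\gamma_i|\le As$ for all $i$, then Proposition 1 applies with $T=Z^*$ and $\beta=0$. Furthermore, for every $\lambda>0$,*
$$\sup_{x\ge0}\frac{P(\pm Z^*\ge x)}{\bar\Phi(x)}\le1+\frac{C_A}{\lambda^{1/3}}, \tag{5}$$
*where $C_A$ depends only on $A$.*

3. *In (4), the term $C/x^2$ cannot be replaced by a function that is $o(x^{-2})$ as $x\to\infty$, even for the Haar filter.*

So the normal tail becomes a valid upper bound as soon as *either* the intensity *or* the threshold is large. This is not achieved by inflating the variance: by the second statement, $P(Z^*\ge x)/\bar\Phi(x)\to1$ when $\lambda\to\infty$ and $x=o(\lambda^{1/4})$. A matching lower bound at all intensities is impossible, since $P(Z^*\neq0)\le\lambda$.

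Given $N$, the coefficient $W$ is a sum of $N$ independent draws from the filter entries. Inequality (4) therefore follows from a statement that does not involve the Poisson distribution.

**Proposition 3** *There is an absolute constant $C$ with the following property. Let $\xi_1,\dots,\xi_m$ be independent random variables with mean zero, and let $B>0$ satisfy $\sum_kE\xi_k^2\le B^2$. Put*
$$S=\sum_k\xi_k,\qquad D=\frac13\sum_k\xi_k^2+\frac23B^2 .$$
*Then*
$$P\big(S\ge x\sqrt D\big)\le\left(1+\frac C{x^2}\right)\bar\Phi(x)\qquad\text{for all }x>0. \tag{6}$$

No symmetry, boundedness or third moment is assumed.

The combination $D$ is due to Delyon (2009). He showed, for martingales, that $E\exp(tS-t^2D/2)\le1$. This gives $P(S\ge x\sqrt v,\ D\le v)\le e^{-x^2/2}$ for a fixed number $v$. Bercu and Touati (2019) studied other combinations of the two variances. Proposition 3 divides by the random $\sqrt D$ itself, gains a factor of order $1/x$, and has leading constant one.

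If the $\xi_k$ are fixed multiples of random signs and $B^2=\sum_kE\xi_k^2$, then $D=B^2$. For this case, Pinelis (2012) settled a conjecture of Efron (1969) by proving the bound $(1+14.11/x)\bar\Phi(x)$. Inequality (6) improves the order $1/x$ to the optimal order $1/x^2$, although without an explicit constant. For asymmetric variables, Pinelis (2009) obtained a constant multiple of the normal tail. His denominator depends on the whole distribution and in general overestimates the variance.

**Remark 1** *The bound is stable under errors in $s^2$. If $\langle\gamma\rangle=0$ and $\langle\gamma^2\rangle\le(1+\eta)s^2$ with $\eta\ge0$, then (4) holds with $x/\sqrt{1+\eta}$ in place of $x$ on the right-hand side. Indeed, replacing $s^2$ by $(1+\eta)s^2$ multiplies $N^*$ by at most $1+\eta$.*

### 2.3 Thresholding and reconstruction

Only the normalisation step in Jansen's algorithm has to change.

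1. Compute the wavelet coefficients $W$ of the data.
2. For each coefficient, compute $N^*$ from (3), with $s^2=r^{-1}\sum_i\gamma_i^2$.
3. Apply one threshold $\theta$, the same at all scales, to the values $Z^*$.
4. Multiply the results by $\sqrt{N^*}$ and invert the wavelet transform.

For a decimated transform of $n$ observations with compactly supported wavelets, direct summation carries out Step 2 in $O(n\log n)$ operations.

**Proposition 4** *Let $s^2$ be chosen as in Step 2.*

1. *Consider any $d\ge2$ filters, each summing to zero, and any vector of intensities. Let $F$ be the number of coefficients that have constant intensity on their support and satisfy $|Z^*|\ge\theta$. Then*
$$P(F>0)\le EF\le2d\,\bar\Phi(\theta)\,(1+C/\theta^2).$$
*For $\theta=\sqrt{2\log d}$, this is at most $(1+C/\log d)(\pi\log d)^{-1/2}$.*

2. *Consider a transform of $n=2^J$ observations with at most $2^j$ coefficients at level $j=0,\dots,J-1$, and fix $L>0$. Call a coefficient at level $j$ negligible if it has mean zero and $\max\lambda_i\le(1+L2^{-j})\min\lambda_i$ on its support. The probability that some negligible coefficient satisfies $|Z^*|\ge\sqrt{2\log n}$ is at most*
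$$\left(1+\frac{C_L}{\log n}\right)\frac1{\sqrt{\pi\log n}},$$
*where $C_L$ depends only on $L$.*

The first statement covers orthogonal, biorthogonal, non-decimated and second generation transforms.

The second statement covers intensities $\lambda_i=c_ng(i/n)$, where $g$ is piecewise polynomial and bounded away from zero, and the compactly supported wavelet has enough vanishing moments. Every coefficient supported within one piece is then negligible, for a suitable $L$. The factor $c_n>0$ is arbitrary and may tend to zero.

## 3 The choice of the weights

### 3.1 Equal weights

The next result identifies the worst tail of the original CVS coefficient over all intensities.

**Proposition 5** *Fix $\gamma$ and $\rho$ with $\langle\gamma\rangle=0$ and $s^2=\langle\gamma^2\rangle>0$. Let $Z=W/\sqrt N$ and*
$$\kappa^2=\sup_{t\ne0}\frac{2}{t^2}\log\langle e^{t\gamma/s}\rangle .$$

1. *As $x\to\infty$,*
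$$\sup_{\lambda>0}P(|Z|\ge sx)=\exp\left\{-(1+o(1))\frac{x^2}{2\kappa^2}\right\}.$$
*We have $\kappa>1$ if $\langle\gamma^3\rangle\ne0$ or $\langle\gamma^4\rangle>3s^4$.*

2. *Suppose that $\gamma$ is the finest scale filter of a decimated transform, that $\rho$ is uniform, and that $0<\eta<1-\kappa^{-2}$. Then there is a sequence of constant intensities, of order $\log n$ per observation, for which the following holds. With probability tending to one, more than $n^\eta$ finest scale coefficients satisfy $|Z|\ge s\sqrt{2\log n}$.*

Common wavelets have $\kappa>1$. The four-tap Daubechies filter is proportional to $(1-\sqrt3,\ \sqrt3-3,\ 3+\sqrt3,\ -1-\sqrt3)$, whose cubes sum to $48\sqrt3$. The CDF 2,2 filter is proportional to $(-1,2,-1)$, whose cubes sum to $6$.

In the setting of the second statement, Jansen's theorem applies to each of these coefficients, yet the universal threshold fails. By Proposition 4, the same threshold applied to $Z^*$ removes all of them with probability tending to one.

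### 3.2 Uniqueness

A *weighting rule* is a function $\Omega:\mathbb R\to(0,\infty)$. It assigns the weights $w_i=s^2\Omega(\gamma_i/s)$, where $s^2=\langle\gamma^2\rangle$. Standardised CVS corresponds to $\Omega\equiv1$.

**Proposition 6** *Let $Z=W/(\sum_iw_iX_i)^{1/2}$. The rule $\Omega(y)=(y^2+2)/3$ is the only one with the following two properties, for every non-zero filter and all positive relative intensities such that $\langle\gamma\rangle=0$:*

*(a) $Z$ converges in distribution to a standard normal variable as $\lambda\to\infty$;*

*(b) $P(|Z|\ge x)/\bar\Phi(x)$ is bounded over all $\lambda>0$ and $x\ge0$.*

**Remark 2** *The dependence on $\langle\gamma^2\rangle$ cannot be avoided by a linear normalisation factor. Fix a filter with non-zero entries of both signs. If a single weight vector satisfies (a) and (b) for all positive $\rho$ with $\langle\gamma\rangle=0$, then the filter takes only two distinct values. This is proved together with Proposition 6.*

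## 4 Conclusions and directions for further research

For Poisson data, we have strengthened the generalised Fisz theorem in two ways.

1. It holds in finite samples, with relative error bounds in the tails, for weighted counts and for coefficients with non-zero mean.
2. With the weights (3), the tail of a zero-mean coefficient is at most $1+C/x^2$ times the normal tail, at every intensity. This requires an upper bound on $\langle\gamma^2\rangle$, the same quantity that is needed to scale a threshold in CVS.

Our proof does not give a useful numerical value for $C$, and finding the best constant in (6) remains open. We have also not studied the risk of the reconstruction, which involves the coefficients that carry signal.

## Appendix: proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. Let
$$\Psi(x)=e^{x^2/2}\bar\Phi(x)=\int_0^\infty e^{-xu}\phi(u)\,du .$$
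For $x\ge0$, the value $\Psi(x)$ lies between two constant multiples of $1/(1+x)$. A change of variable gives
$$\Psi(x)/a\le\Psi(ax)\le\Psi(x)\qquad(a\ge1,\ x\ge0). \tag{7}$$

We use the Berry–Esseen theorem (Petrov, 1975, Chapter V). Let $Y$ be a sum of independent variables, with mean $\mu$ and variance $\varsigma^2>0$, and let $\mu_3$ be the sum of their third absolute central moments. Then the distribution function of $Y$ differs from that of $N(\mu,\varsigma^2)$ by at most $\Delta=C\mu_3/\varsigma^3$. For a combination $\sum_ia_iX_i$ of Poisson counts one may take $\mu_3=\sum_i|a_i|^3\lambda_i$. To see this, split each count into $k$ independent, identically distributed parts and let $k\to\infty$.

Consequently, for every interval $J$ and every $t\ge0$,
$$P(Y\in J)\le|J|/\varsigma+2\Delta, \tag{8}$$
$$\left|E\big(e^{-tY};\,Y\ge0\big)-e^{-\mu^2/(2\varsigma^2)}\,\Psi(t\varsigma-\mu/\varsigma)\right|\le2\Delta. \tag{9}$$
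In (9), the subtracted term is the normal expectation, and the integrand has total variation at most two.

Combining an exponential change of measure with a normal approximation is the classical method of Cramér (1938); see also Talagrand (1995). Replacing a square root by its tangent is standard for self-normalised sums (Jing, Shao and Wang, 2003).

**Proof of Proposition 1.** Constants in this proof depend on $A$ and $p$. Changing the sign of $\gamma$ changes the signs of $T$ and $\beta$, so it suffices to treat the upper tail. Put $\varepsilon=\lambda^{-1/2}$, so that $\varepsilon x^2\le1$. We may assume that $\varepsilon$ is small, because both assertions are trivial for bounded $\lambda$.

Write $c_1=\langle\tilde f\rangle$, $c_2=\langle\tilde f\tilde w\rangle$, $c_3=\langle\tilde f^3\rangle$, and
$$S=\varepsilon\sum_i\tilde f_i(X_i-\lambda_i),\qquad U=\varepsilon\sum_i\tilde w_i(X_i-\lambda_i).$$
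Then $\operatorname{Var}S=1$, $\operatorname{cov}(S,U)=c_2$ and $\operatorname{Var}U\le A$. Let $\eta=\mu_Z/\sigma_Z$. Since $\langle f\rangle=(1-p)\langle\gamma\rangle$, we have $(1-p)\eta\varepsilon=c_1$. Also,
$$\sum_iw_iX_i=\lambda\langle w\rangle(1+\varepsilon U),\qquad \frac{W}{(\lambda\langle f^2\rangle)^{1/2}}=\eta+S+p\eta\varepsilon U .$$
When $|\varepsilon U|\le1/2$, the inequality $T\ge x$ is therefore equivalent to $S\ge H(U)$, where
$$H(u)=(\eta+x)(1+\varepsilon u)^p-\eta-p\eta\varepsilon u .$$
We have $H(0)=x$ and $H'(0)=p\varepsilon x$. For $|\varepsilon u|\le1/2$,
$$H''(u)=p\{(p-1)\varepsilon^2x-c_1\varepsilon\}(1+\varepsilon u)^{p-2}=-pc_1\varepsilon+O\big(\varepsilon^2(x+|u|)\big).$$

*Linearisation.* Take the tangent to $H$ at $u_0=c_2x$. Its slope is $\alpha=H'(u_0)=O(\varepsilon x)$, and
$$H(u_0)=x+a\varepsilon x^2+O(\varepsilon^2x^3),\qquad a=pc_2-\tfrac12pc_1c_2^2 .$$
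Let $\omega^2=\operatorname{Var}(S-\alpha U)=1-2\alpha c_2+O(\alpha^2)$, and put
$$S'=\frac{S-\alpha U}{\omega},\qquad y=\frac{H(u_0)-\alpha u_0}{\omega}=x+a\varepsilon x^2+O(\varepsilon^2x^3).$$
Then $S'=\varepsilon\sum_ig_i(X_i-\lambda_i)$, with $\langle g^2\rangle=1$ and $g_i=\tilde f_i+O(\varepsilon x)$. By Taylor's formula, when $|\varepsilon U|\le1/2$,
$$T\ge x\iff S'-y\ge R,\qquad\text{where }|R|\le C\varepsilon(U-u_0)^2. \tag{10}$$

*The linear event.* Let $\Lambda(t)=\log Ee^{tS'}=\lambda\langle e^{t\varepsilon g}-1-t\varepsilon g\rangle$. For $0\le t\le2x$,
$$\Lambda(t)=\frac{t^2}2+\frac{c_3\varepsilon t^3}6+O(\varepsilon^2x^4),\qquad \Lambda'(t)=t+O(\varepsilon t^2),\qquad \Lambda''(t)=1+O(\varepsilon t).$$
Choose $t$ with $\Lambda'(t)=y$. Then $t=y+O(\varepsilon x^2)$, and since $\beta=c_3/6-a$,
$$I:=ty-\Lambda(t)=\frac{x^2}2-\beta\varepsilon x^3+O(\varepsilon^2x^4).$$
Let $Q$ be the law under which the counts have intensities $\lambda_ie^{t\varepsilon g_i}$. Then $dP/dQ=\exp\{-I-t(S'-y)\}$. Under $Q$, the variable $S'-y$ has mean zero, variance $\Lambda''(t)$ and $\Delta=O(\varepsilon)$. By (9) and (7),
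$$P(S'\ge y)=e^{-I}\,\Psi(x)\{1+O(\varepsilon(1+x))\}. \tag{11}$$

*The remainder.* We have $I\le C/\varepsilon$. By Bernstein's inequality we can fix a large constant $K$ such that, for small $\varepsilon$,
$$P(|U|>K\varepsilon^{-1/2})\le2e^{-cK^2/\varepsilon}\le\varepsilon e^{-I}.$$
Next, $E_QU=t\langle\tilde wg\rangle+O(\varepsilon t^2)=u_0+O(1)$.

Under $Q$, split each count into two independent Poisson halves. This gives $S'-y=Y_1+Y_2$ and $U-E_QU=U_1+U_2$, where the pairs $(Y_j,U_j)$ are independent, identically distributed and centred.

Suppose that $|U|\le K\varepsilon^{-1/2}$ and that exactly one of the events $\{T\ge x\}$ and $\{S'\ge y\}$ occurs. Then $|S'-y|\le|R|$ by (10). Also $t\varepsilon|U-u_0|\le C$, because $t\le2\varepsilon^{-1/2}$. For the index $j$ with the larger $|U_j|$, it follows that
$$|Y_1+Y_2|\le C\varepsilon(1+U_j^2),\qquad t|Y_1+Y_2|\le C(1+|U_j|).$$
Condition on half $j$ and apply (8) to the other half. The $P$-probability of the event in question is at most
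$$C\varepsilon e^{-I}\sum_{j=1}^2E_Q\big\{(1+U_j^2)e^{C|U_j|}\big\}\le C\varepsilon e^{-I}.$$
The last step holds because $\log E_Qe^{\theta U_j}\le C\theta^2$ for $|\theta|\le1/\varepsilon$. Together with (11) and $\Psi(x)\ge c/(1+x)$, this proves (2).

For small $\varepsilon$ we have $|\beta|\varepsilon x^3\le x^2/4$ on the range of (2). Hence (2) gives $|P(\pm T\ge x)-\bar\Phi(x)|\le C\varepsilon(1+x)^4e^{-x^2/4}$ on that range. Beyond it, both tails are $O(\varepsilon)$ by monotonicity. This proves the last assertion. □

**Proof of Proposition 2.** We use Proposition 3, whose proof below is independent of this one.

Given $N=k\ge1$, the counts are multinomial. They can be generated by $k$ independent indices $I_1,\dots,I_k$ with distribution $\rho$. The variables $\xi_l=\pm\gamma_{I_l}$ are centred, and their variances sum to at most $B^2=ks^2$. In the notation of Proposition 3, $S=\pm W$ and $D=N^*$. This proves (4), the case $k=0$ being trivial.

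For the second statement, we have $f=\gamma$ and $\langle w\rangle=s^2$, so $\mu_Z=0$ and $\sigma_Z=1$. Moreover $\tilde w=(\tilde f^2+2)/3$ is bounded in terms of $A$, $\langle\tilde f\rangle=0$, and $\langle\tilde f\tilde w\rangle=\langle\tilde f^3\rangle/3$. Thus $\beta=0$ in (1). For $\lambda\ge1$, inequality (5) follows from (2) when $x\le\lambda^{1/6}$, and from (4) when $x>\lambda^{1/6}$. For $\lambda<1$, it suffices to note that the ratio in (5) is at most $\max\{1/\bar\Phi(1),\,1+C\}$.

For the third statement, take $\gamma=(1,-1)$, equal intensities and $s=1$. Given $N=k$, the variable $\sqrt kZ^*$ is a sum of $k$ random signs. By Stirling's formula, each attainable value $y\in[0,\sqrt k/2]$ of $Z^*$ has probability
$$\frac2{\sqrt k}\,\phi(y)\exp\{O((1+y^4)/k)\}.$$
Let $k\to\infty$ and take an attainable $x\sim bk^{1/6}$, where $b>0$ is fixed. Sum over the attainable values in $[x,2x]$. As $\phi$ is convex on $[1,\infty)$, the trapezoidal rule overestimates its integral there. Hence
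$$P(Z^*\ge x\mid N=k)\ge\left(1-\frac{Cx^4}k\right)\left\{\bar\Phi(x)+\frac{\phi(x)}{\sqrt k}-C\phi(2x)\right\}.$$
Now $\phi(x)\ge x\bar\Phi(x)$, $x/\sqrt k\sim b^3/x^2$ and $x^4/k\sim b^6/x^2$. If $b$ is small enough, the right-hand side is eventually at least $\{1+b^3/(2x^2)\}\bar\Phi(x)$. □

**Proof of Proposition 3.** All constants in this proof are absolute. The case $\sum_kE\xi_k^2=0$ is trivial. Otherwise, decreasing $B$ enlarges the event, so after rescaling we may assume $B^2=\sum_kE\xi_k^2=1$. Then $D\ge2/3$ and $ED=1$. We may also assume that $x$ exceeds a large constant, since smaller $x$ are covered by increasing $C$.

Put $\mathcal E=\{S\ge x\sqrt D\}$, $h(z)=z-z^2/6$ and $g(z)=\min(z^2,z^4)$. For $t>0$, define
$$M_t=e^{tS-t^2D/2}=e^{-t^2/3}\prod_ke^{h(t\xi_k)},\qquad q(t)=\sum_kEg(t\xi_k).$$
Write $q=q(x)$. For $t\in[x/2,2x]$ we have $q/16\le q(t)\le16q$. The plan is to show that non-normality costs a factor $1+C\sqrt q/x$, while it gains a factor $e^{-cq}$.

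*Step 1: an exponential inequality with a gain.* We claim that, for $t>0$ and $|\theta|\le1/12$,
$$E\big[M_t\exp\{3\theta t^2(D-1)\}\big]\le\exp\{C_0\theta^2t^2-c_0q(t)\}. \tag{12}$$
For $\theta=0$ and without the last term, this is Delyon's inequality.

The function $\log(1+z+z^2/3)-h(z)$ vanishes at zero and has derivative $z^3/(9+9z+3z^2)$. So $1+z+z^2/3-e^{h(z)}$ is positive for $z\neq0$. It is asymptotic to $z^4/36$ at zero and to $z^2/3$ at infinity. Hence, for some $c_0>0$,
$$e^{h(z)}\le1+z+z^2/3-2c_0g(z).$$
Note that $h(z)+z^2/12\le3$. Treating $|z|\le1$ and $|z|>1$ separately, we find
$$\big|e^{h(z)+\theta z^2}-e^{h(z)}-\theta z^2\big|\le C|\theta|\min(|z|^3,z^2)=C|\theta z|\sqrt{g(z)}\le c_0g(z)+C_0\theta^2z^2 .$$
Therefore
$$e^{h(z)+\theta z^2}\le1+z+(1/3+\theta+C_0\theta^2)z^2-c_0g(z).$$
Substitute $z=t\xi_k$, take expectations, use $1+u\le e^u$, and multiply over $k$. Since $3(D-1)=\sum_k\xi_k^2-1$, this gives (12).

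*Step 2: localising the denominator.* Let $\tau=x/\sqrt D$, which lies in $(0,2x]$. On $\mathcal E$, for every $t>0$,
$$\log M_t\ge\frac{x^2}2-\frac12\big(t\sqrt D-x\big)^2=\frac{x^2}2-\frac{x^2}2\left(\frac t\tau-1\right)^2. \tag{13}$$
For $j\ge0$, let $t_j=2x(1+1/x)^{-j}$ and $\mathcal E_j=\mathcal E\cap\{t_{j+1}<\tau\le t_j\}$. On $\mathcal E_j$,
$$M_{t_j}\ge e^{(x^2-1)/2},\qquad x^2\le t_j^2D\le x^2+3x,\qquad|\tau-t_j|\le2 .$$
Put $d_j=(x^2-t_j^2)/x$, so that $|x-t_j|\le|d_j|\le3x$. Take $\theta=c_*d_j/x$, where $c_*=\min\{1/36,\,1/(4C_0)\}$. Then $|\theta|\le1/12$, and on $\mathcal E_j$,
$$3\theta t_j^2(D-1)-C_0\theta^2t_j^2\ge2c_*d_j^2-9c_*|d_j|\ge c_*(x-t_j)^2-C .$$
Markov's inequality and (12) now yield
$$P(\mathcal E_j)\le C\exp\{-x^2/2-c_0q(t_j)-c_*(x-t_j)^2\}.$$

The points $t_j$ in $[x/2,2x]$ are at least $1/2$ apart, and satisfy $q(t_j)\ge q/16$. Each $t_j<x/2$ contributes at most $C\exp(-x^2/2-c_*x^2/4)$. Only $O(x^3)$ of the events $\mathcal E_j$ meet $\{D\le e^{x^2}\}$, and $P(D>e^{x^2})\le e^{-x^2}$. Summing over $j$ gives, for all $u\ge0$,
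$$P(\mathcal E,\ |\tau-x|\ge u)\le Ce^{-x^2/2}\big(e^{-cq-cu^2}+e^{-cx^2}\big). \tag{14}$$

Taking $u=0$ shows that $P(\mathcal E)\le\bar\Phi(x)$ if $q\ge K\log x$, for a suitable constant $K$. From now on we assume
$$q\le K\log x,\qquad\text{and we put }\delta=\sqrt q/x .$$
Thus $\delta$ is small. Taking $u=x^{1/4}$ in (14) gives
$$P(\mathcal E,\ |\tau-x|\ge x^{1/4})\le x^{-2}\bar\Phi(x). \tag{15}$$

*Step 3: moments after a change of measure.* For $t\in[x/2,2x]$, define $Q_t$ by $dQ_t/dP=M_t/EM_t$. Write $E_t$ and $\operatorname{Var}_t$ for its expectation and variance. Under $Q_t$ the variables $z_k=t\xi_k$ remain independent, and the law of $z_k$ is reweighted by $e^{h(z_k)}/m_k$, where $m_k=Ee^{h(z_k)}$.

Let $a_k=Ez_k^2$, so that $\sum_ka_k=t^2$, and let $U=\sum_k(z_k^2-E_tz_k^2)$. We claim that
$$\sum_k\Big(|E_tz_k-a_k|+|E_tz_k^2-a_k|+|\operatorname{Var}_th(z_k)-a_k|+E_t|h(z_k)|^3+E_tz_k^4\Big)\le Cx^2\delta \tag{16}$$
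and
$$E_te^{\pm U/12}\le e^{Cq}. \tag{17}$$
Put $g_k=Eg(z_k)$. Splitting at $|z_k|=1$ gives $g_k\le a_k\le\sqrt{g_k}+g_k$. Jensen's inequality and Step 1 give $e^{-a_k/6}\le m_k\le1+a_k/3$.

Consider first an index with $a_k\le1$, and put $b_k=\sqrt{a_kg_k}$. Then $a_k^2\le4g_k\le4b_k$ and $1/m_k=1+O(a_k)$. By Cauchy–Schwarz, $E\min(|z_k|^3,z_k^2)\le b_k$. Each of the functions
$$ze^{h}-z-z^2,\qquad z^2e^{h}-z^2,\qquad h^2e^{h}-z^2,\qquad|h|^3e^{h},\qquad z^4e^{h}$$
is $O(\min(|z|^3,z^2))$. As $Ez_k=0$, it follows that $E_th(z_k)=O(a_k)$ and that the $k$-th term in (16) is $O(b_k)$. These terms sum to $O(x^2\delta)$, because $\sum_kb_k\le t\sqrt{q(t)}$.

For the same indices, use $e^y\le1+y+y^2e^{|y|}$ and $z^4e^{h(z)+z^2/12}\le Cg(z)$. This gives
$$E_t\exp\{\pm(z_k^2-E_tz_k^2)/12\}\le1+C(g_k+a_k^2)\le e^{Cg_k}.$$

Now consider an index with $a_k>1$. Then $g_k\ge1/4$, so $a_k\le3g_k$. Also,
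$$E_te^{z_k^2/12}\le e^3/m_k\le e^{4a_k}.$$
Hence $E_tz_k^2\le48a_k$ and $E_tz_k^6\le Ca_k^3$, so the $k$-th term in (16) is $O(a_k^3)$. These terms sum to $O(q^3)$, which is $O(x\sqrt q)=O(x^2\delta)$ because $q\le K\log x$. The factor that such an index contributes to (17) is at most $e^{4a_k}\le e^{12g_k}$, for either sign. This proves (16) and (17).

*Step 4: the main term.* The function $t\mapsto t^2E_tD$ is continuous by dominated convergence. By (16), it equals $t^2+O(x^2\delta)$ on $[x/2,2x]$. We can therefore fix $t$ in that interval with $t^2E_tD=x^2$. For this $t$,
$$t=x\{1+O(\delta)\},\qquad|t-x|\le x^{1/4},\qquad t^2D-x^2=U/3 .$$
Let
$$Y=\log M_t-\frac{x^2}2=\sum_kh(z_k)-\frac{t^2}3-\frac{x^2}2 .$$
By (12) with $\theta=0$, every event $\mathcal F$ satisfies
$$P(\mathcal F)\le e^{-x^2/2-cq}\,E_t\big(e^{-Y};\,\mathcal F\big). \tag{18}$$

By (16), under $Q_t$ the variable $Y$ has mean $\mu=(t^2-x^2)/2+O(x^2\delta)=O(x^2\delta)$, variance $\varsigma^2=x^2\{1+O(\delta)\}$, and $\Delta=O(\delta/x)$. Thus $\varsigma-\mu/\varsigma=x\{1+O(\delta)\}$. From (9), (7) and $\Psi(x)\ge c/x$ we obtain
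$$E_t\big(e^{-Y};\,Y\ge0\big)\le\Psi(x)(1+C\delta). \tag{19}$$

*Step 5: the curvature of the boundary.* It remains to bound the contribution of
$$\mathcal F=\mathcal E\cap\{Y<0,\ |\tau-x|<x^{1/4}\}.$$
On this event, (13) gives $|Y|\le(t\sqrt D-x)^2/2$. We have both
$$|t\sqrt D-x|=\frac{x|t-\tau|}{\tau}\le3x^{1/4}\qquad\text{and}\qquad|t\sqrt D-x|\le\frac{|t^2D-x^2|}{x}=\frac{|U|}{3x}.$$
By the first bound and (17),
$$E_t\big(e^{-Y};\,\mathcal F,\ |U|>x\big)\le2\exp\{5\sqrt x+Cq-x/12\}\le x^{-3}.$$
By the second bound, on $\mathcal F\cap\{|U|\le x\}$ we have $|Y|\le U^2/(18x^2)$ and $e^{-Y}\le2$.

Since $a_k\le1+3g_k$, inequality (16) shows that each $\operatorname{Var}_th(z_k)$ is at most $1+Cq+Cx^2\delta\le\varsigma^2/3$. The indices can therefore be divided into two groups, each contributing at least $\varsigma^2/3$ to the variance of $Y$. Write $U=U_1+U_2$ accordingly. Then $U^2\le4\max_jU_j^2$, and $E_tU_j^2\le Cx^2\delta$ by (16). Condition on group $j$ and apply (8) to the other group, for which $\Delta=O(\delta/x)$. This gives
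$$Q_t\left(|Y|\le\frac{U^2}{18x^2}\right)\le\sum_{j=1}^2Q_t\left(|Y|\le\frac{U_j^2}{x^2}\right)\le C\sum_{j=1}^2\left(\frac{E_tU_j^2}{x^3}+\frac\delta x\right)\le\frac{C\delta}x .$$
Consequently,
$$E_t\big(e^{-Y};\,\mathcal F\big)\le C\Psi(x)(\delta+x^{-2}). \tag{20}$$

*Step 6: conclusion.* Combining (15), (18), (19) and (20) gives
$$\frac{P(\mathcal E)}{\bar\Phi(x)}\le e^{-cq}\left(1+\frac{C\sqrt q}x\right)+\frac C{x^2}.$$
For every $q\ge0$ we have $C\sqrt q/x-cq\le C^2/(4cx^2)$. The right-hand side is therefore $1+O(x^{-2})$. □

**Proof of Proposition 4.** A coefficient with zero intensity on its support has $Z^*=0$ and can be ignored.

In the first statement, constant intensity on the support gives $\langle\gamma\rangle=0$ and $\langle\gamma^2\rangle=s^2$. Sum the unconditional form of (4) over the coefficients and both signs, and use $\bar\Phi(\theta)\le\phi(\theta)/\theta$.

In the second statement, let $\theta=\sqrt{2\log n}$ and $\eta_j=L2^{-j}$. A negligible coefficient at level $j$ has $\rho_i\le(1+\eta_j)/r$, and hence $\langle\gamma^2\rangle\le(1+\eta_j)s^2$. By Remark 1,
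$$P(|Z^*|\ge\theta)\le2\left(1+\frac{C(1+L)}{\theta^2}\right)\bar\Phi\!\left(\frac\theta{\sqrt{1+\eta_j}}\right).$$
By (7), the last factor is at most $\bar\Phi(\theta)e^{\theta^2\eta_j/2}\sqrt{1+\eta_j}$. When $2^j\ge\log^2n$, this is $\bar\Phi(\theta)\{1+O(1/\log n)\}$, and these levels contain at most $n$ coefficients. The remaining levels contain at most $2\log^2n$ coefficients, each with probability $O(n^{-1/(1+L)})$. Summation completes the proof. □

**Proof of Proposition 5.** Let $\Lambda(t)=\log\langle e^{t\gamma/s}\rangle$. Since $\gamma$ is bounded and $\Lambda(t)\sim t^2/2$ at zero, we have $1\le\kappa<\infty$. The conditions for $\kappa>1$ follow from the Taylor expansion of $\Lambda$ to fourth order.

Given $N=k\ge1$, the moment generating function of $Z/s$ is $\exp\{k\Lambda(t/\sqrt k)\}\le e^{\kappa^2t^2/2}$. Hence $P(|Z|\ge sx)\le2e^{-x^2/(2\kappa^2)}$ for every $\lambda$.

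For the lower bound, fix $0<\kappa_1<\kappa$. After changing the sign of $\gamma$ if necessary, there is a $t>0$ with $\Lambda(t)>\kappa_1^2t^2/2$. Put $a=\Lambda'(t)>0$. Then
$$I:=ta-\Lambda(t)<ta-\frac{\kappa_1^2t^2}2\le\frac{a^2}{2\kappa_1^2}.$$
Cramér's large deviation theorem states that $P(W\ge ska\mid N=k)=e^{-kI+o(k)}$. Take $\lambda=k=\lceil x^2/a^2\rceil$, so that $P(N=k)\ge c/\sqrt k$. For large $x$ we obtain
$$P(|Z|\ge sx)\ge e^{-x^2/(2\kappa_1^2)}. \tag{21}$$
Letting $\kappa_1$ increase to $\kappa$ proves the first statement.

For the second, choose $\kappa_1$ with $\eta<1-\kappa_1^{-2}$. Take $x=\sqrt{2\log n}$ and the intensity $k/r$ per observation, which is of order $\log n$. For large $n$, at least $n/(2r)$ finest scale coefficients have disjoint supports. By (21), the number of these that exceed the threshold is binomial, with mean at least $n^{1-\kappa_1^{-2}}/(2r)$. Chebyshev's inequality completes the proof. □

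**Proof of Proposition 6 and Remark 2.** By Proposition 2, the rule $(y^2+2)/3$ has properties (a) and (b).

Conversely, suppose that (a) and (b) hold for given $\gamma$, $\rho$ and $w$, with $\langle\gamma\rangle=0$. By Proposition 1, $Z$ has a normal limit with variance $\langle\gamma^2\rangle/\langle w\rangle$, which must equal one. Take $x=b\lambda^{1/4}$, with $b>0$ so small that the factor in braces in (2) is at least $1/2$ for large $\lambda$. Then
$$\frac{P(|Z|\ge x)}{\bar\Phi(x)}\ge\frac12\exp\big(|\beta|b^3\lambda^{1/4}\big),$$
so (b) forces $\beta=0$. By (1), the two conditions read
$$\langle w\rangle=\langle\gamma^2\rangle,\qquad3\langle\gamma w\rangle=\langle\gamma^3\rangle. \tag{22}$$

Now let the entries of $\gamma$ run through a finite set $G$ that contains $\pm1/2$ and $\pm2$. The origin is interior to the convex hull of the points $(y,y^2-1)$, $y\in G$. Hence the linear space
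$$\Big\{\rho:\ \sum_i\rho_i\gamma_i=0,\ \ \sum_i\rho_i(\gamma_i^2-1)=0\Big\}$$
contains a positive vector, and is therefore spanned by its positive vectors. Once normalised to sum to one, each of these has $s=1$. By the first identity in (22), $\sum_i\rho_i\{\Omega(\gamma_i)-1\}$ vanishes on the whole space. It follows that
$$\Omega(y)=1+b_1y+b_2(y^2-1)\qquad\text{on }G.$$
The numbers $b_1$ and $b_2$ are determined by the values at $\pm2$, so this formula holds on all of $\mathbb R$.

The second identity in (22) becomes $3b_1+3b_2\langle\gamma^3\rangle=\langle\gamma^3\rangle$, whenever $\langle\gamma\rangle=0$ and $\langle\gamma^2\rangle=1$. Under these constraints $\langle\gamma^3\rangle$ takes more than one value, as two-point distributions show. Hence $b_1=0$ and $b_2=1/3$.

For Remark 2, the positive vectors span the hyperplane $\sum_i\rho_i\gamma_i=0$. By (22), there are constants $b_3$ and $b_4$ with $w_i-\gamma_i^2=b_3\gamma_i$ and $3\gamma_iw_i-\gamma_i^3=b_4\gamma_i$ for all $i$. Eliminating $w_i$ and dividing by $\gamma_i$ gives $2\gamma_i^2+3b_3\gamma_i=b_4$. This equation has at most two roots. □
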